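# Online Matching with Stochastic Rewards: A Short Hardness Proof via Linearity of Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (ICML 2024) showed that the competitive ratio of online matching with stochastic rewards (OMSR) is at most 0.597, even for equal and vanishing success probabilities. They argue that the Balance algorithm is optimal on a class of graphs, and then evaluate it on one such graph by dynamic programming. We give a proof that needs neither step. It bounds an arbitrary randomized algorithm directly, using only the expected number of successes in each round, and ends with one line of arithmetic. Other parameters in the same inequality lower the bound to 0.584.

## 1. Introduction

An online advertising platform must assign each search request to an advertiser before it sees the next one. Karp et al. (1990) modeled such decisions as *online bipartite matching* and showed that the best competitive ratio is $1-1/e\approx0.632$. In *online matching with stochastic rewards* (OMSR), due to Mehta & Panigrahi (2012), an assignment pays off only with a given probability, the chance that the ad is clicked.

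Mehta & Panigrahi proved an upper bound of 0.621 for OMSR. Zhang et al. (2024, Theorem 3.3) lowered it to 0.597 with instances found by reinforcement learning. Both proofs first identify an optimal algorithm for the instance and then compute its exact value. The second step tracks the distribution of the available advertisers, and it grows with the instance.

**Research Question**

- Can the bound of 0.597 be proved without finding an optimal algorithm and without computing that distribution?

It can. The instances have *shared* rounds, in which requests have many neighbors, followed by *private* rounds, in which they have one. A success in a shared round earns one unit, but it may use up an advertiser whose private round is still to come. The probability of this event is the same for every algorithm, so only the expected number of successes matters. The results are as follows.

- We prove the 0.597 bound for all randomized algorithms, with equal and arbitrarily small probabilities, from one elementary lemma (Theorem 3.2).
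- The same lemma gives an upper bound of $0.5838\ldots$ (Corollary 3.4). The best earlier bound we know of is 0.594.

### 1.1. Related Works

**Hardness results for OMSR.** The closest work is Zhang et al. (2024), and the shape of our instances is theirs. Up to relabeling, their graphs $G_3^\star$ and $G_7^\star$ are the cases $(n,s)=(3,2)$ and $(7,5)$ of Definition 3.1. Our contribution is the analysis, which uses none of their lemmas. Zhang et al. (2025) later reached 0.594 by searching for instances with diffusion models. Mehta & Panigrahi (2012) also gave a bound of 0.588 for the Balance algorithm alone. We quote these last two results from Udwani (2026) and Huang & Zhang (2020), respectively, and have not compared their constructions or proofs with ours.

**Averaging over nested neighborhoods.** Hiding the future by deleting random offline vertices is the classical device of Karp et al. (1990), also used by Mehta et al. (2005) for AdWords. For stochastic rewards, Albers & Schubert (2024) bound the expected successes in each round and spread them over the neighbors by symmetry, much as we do. They analyze Balance on the full triangular graph, obtain $1-1/e$, and pass to other algorithms through the optimality lemma of Mehta & Panigrahi.

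**Other benchmarks.** Larger ratios are attainable against an offline policy that must itself face the random outcomes (Goyal & Udwani, 2020; Udwani, 2026). Like Zhang et al. (2024), we consider only the non-stochastic benchmark.

### 1.2. Roadmap

Section 2 fixes the model. Section 3 contains the instance, the complete proof, and the stronger constant. Section 4 discusses what remains open.

## 2. Preliminaries

**Formal definition of OMSR.** An instance is a bipartite graph $G=(U\cup V,E)$ with a success probability on each edge. The offline vertices $U$ are known and initially *available*. The online vertices $V$ arrive in sequence, each revealing its edges. On each arrival, the algorithm may attempt a match with at most one available neighbor. The attempt succeeds with the probability of that edge, independently of the past, and the algorithm sees the outcome. A success earns one unit and makes the neighbor unavailable. After a failure the neighbor stays available.

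In our instances every edge has probability $p=1/k$ for an integer $k$. We may therefore give each online vertex its own independent coin with heads probability $p$, tossed after the algorithm's decision. An attempt succeeds exactly when that coin shows heads. The probability of at least one head among $k$ coins is
$$q=1-(1-1/k)^k .$$

**Benchmark and evaluation.** Let $\mathtt{ALG}(G)$ be the expected number of successes, taken over the coins and the algorithm's own randomness. The benchmark $\mathtt{OPT}(G)$ is the value of offline *budgeted allocation*. There, each online vertex is assigned to at most one neighbor, and each $u\in U$ earns the sum of the probabilities assigned to it, capped at 1. The competitive ratio is $\inf_G \mathtt{ALG}(G)/\mathtt{OPT}(G)$.

**Existing algorithms and bounds.** Balance assigns each arrival to an available neighbor with the fewest failed attempts. It gives the lower bound in Table 1 and plays no part in our proof.

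*Table 1.* Bounds for equal and vanishing probabilities.

| Lower bound | Earlier upper bounds | This paper |
|---|---|---|
| 0.576 (Huang & Zhang, 2020) | 0.621 (Mehta & Panigrahi, 2012); 0.597 (Zhang et al., 2024); 0.594 (Zhang et al., 2025) | 0.584 |

## 3. Counting Successes: a Short Proof of the Bound

### 3.1. The Hard Instances

**Definition 3.1.** Fix integers $n>s\ge1$ and $k\geq 1$, and let $|U|=n$. Draw a chain
$$U=S_n\supset S_{n-1}\supset\dots\supset S_s ,$$
where $S_{m-1}$ is obtained by deleting a uniformly random element of $S_m$. The random graph $G_{n,s}$ has $n$ rounds of $k$ online vertices each, and all its edges have probability $1/k$.

1. **Shared rounds.** For $m=n,n-1,\dots,s+1$, in this order, round $m$ consists of $k$ vertices with neighborhood $S_m$.
2. **Private rounds.** Then, for each $u\in S_s$ in a fixed order of $U$, there arrive $k$ vertices whose only neighbor is $u$.

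**Remarks on $G_{n,s}$.** The graph is drawn in advance, independently of the coins and of the algorithm. Every realization has $\mathtt{OPT}=n$. Indeed, assign shared round $m$ to the vertex of $S_m\setminus S_{m-1}$, and each private round to its only neighbor. Every offline vertex then reaches its cap of 1, so even a fractional allocation cannot earn more.

### 3.2. The Upper Bound for OMSR

**Theorem 3.2.** *For every integer $k\ge100$ and every online algorithm, deterministic or randomized, there is an instance $G$ with all edge probabilities equal to $1/k$ such that $\mathtt{ALG}(G)<0.597\cdot\mathtt{OPT}(G)$.*

The theorem follows by substituting numbers into the next inequality.

**Lemma 3.3.** *Every online algorithm satisfies*
$$\mathbb E\big[\mathtt{ALG}(G_{n,s})\big]\;\le\; qs+\sum_{m=s+1}^{n}\Big(1-\frac{qs}{m}\Big). \tag{1}$$

*Proof.* Let $A_m\subseteq S_m$ be the set of offline vertices that succeed in shared round $m$. These sets are disjoint. Put $a_m=\mathbb E|A_m|$. A round has one head in expectation, so $a_m\le1$.

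Condition on the history through round $m$, namely the sets $S_n,\dots,S_m$, the coins tossed so far, and the algorithm's random bits. This determines $A_m$. The remaining deletions are still uniform, so $S_s$ is a uniformly random $s$-element subset of $S_m$. Hence
$$\mathbb E|A_m\cap S_s|=\frac sm\,a_m .$$

When the private rounds begin, exactly $s-\sum_m|A_m\cap S_s|$ vertices of $S_s$ are available, and only these can still succeed. Each needs a head among the $k$ fresh coins of its private round, which occurs with probability $q$. Adding the two phases gives
$$\mathbb E\big[\mathtt{ALG}(G_{n,s})\big]\;\le\;\sum_m a_m+q\Big(s-\sum_m\frac sm\,a_m\Big)\;=\;qs+\sum_m\Big(1-\frac{qs}{m}\Big)a_m .$$
Each coefficient $1-qs/m$ is positive, because $q\le 1$ and $s<m$. Replacing each $a_m$ by 1 gives (1). □

*Proof of Theorem 3.2.* Since $(1-1/k)^{k-1}\ge 1/e$ and $k\ge100$, we have $q\le1-0.99/e<0.636$. For $n=10$ and $s=7$, the right side of (1) is
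$$3+7q\Big(1-\frac18-\frac19-\frac1{10}\Big)=3+\frac{1673}{360}\,q<3+4.65\cdot0.636<5.96 .$$
So some realization $G$ of $G_{10,7}$ has $\mathtt{ALG}(G)<5.96$, while $\mathtt{OPT}(G)=10$. □

### 3.3. Evaluating Other Parameters

The proof of the main theorem is complete. Larger instances improve the constant with no further probabilistic argument.

**Corollary 3.4.** *Even for equal and vanishing probabilities, every online algorithm for OMSR has competitive ratio at most*
$$1-\Big(1-\frac1e\Big)\,e^{-(e-2)/(e-1)}=0.5838\ldots$$

*Proof.* By Lemma 3.3, some realization of $G_{n,s}$ has $\mathtt{ALG}/\mathtt{OPT}$ at most
$$1-\frac sn+q\,\frac sn\Big(1-\sum_{m=s+1}^n\frac1m\Big). \tag{2}$$
Fix $x\in(0,1)$, put $s=\lfloor xn\rfloor$, and let $n,k\to\infty$. Then $q$ tends to $c=1-1/e$ and the sum tends to $-\ln x$. Thus (2) tends to $1-x+cx(1+\ln x)$. Choose $x=e^{1/c-2}=e^{-(e-2)/(e-1)}$. Then $c(1+\ln x)=1-c$, so the limit is $1-cx$, as claimed. □

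*Table 2.* The bound (2) as $k\to\infty$, rounded up.

| $(n,s)$ | $(3,2)$ | $(7,5)$ | $(10,7)$ | Corollary 3.4 |
|---|---|---|---|---|
| Upper bound | 0.6143 | 0.5975 | 0.5938 | 0.5839 |

**Remarks.** On the $(7,5)$ instance, the exact expression of Zhang et al. (2024, Table 5) gives the ratio $0.5972\ldots$, which they round to 0.597. Lemma 3.3 therefore loses less than $0.0003$ against their dynamic program, and moving to ten offline vertices gains much more than that. The ten-vertex instance also recovers the bound of 0.594.

Integrality of $1/p$ is only a convenience. For any $p$, take $k=\lfloor1/p\rfloor$ and $q=1-(1-p)^k$. Then $a_m\le kp\le1$, so (1) still holds, and $\mathtt{OPT}=nkp$. As $p\to0$ we have $kp\to1$ and $q\to1-1/e$, so the limits in Table 2 are unchanged.

## 4. Conclusions and Limitations

The 0.597 bound rests on two facts. A shared round yields at most one success in expectation, and a success in round $m$ wastes a private round with probability $s/m$. Both hold for every algorithm, so no optimality lemma is needed. They enter the bound linearly, so no dynamic program is needed either.

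The argument does not determine the optimal competitive ratio. For equal and vanishing probabilities it lies between 0.576 and 0.584, and we do not claim that the graphs $G_{n,s}$ are the hardest instances.
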